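# A DICHOTOMY FOR STRONG CONVERGENCE IN SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which solution sets in a separable Hilbert space force the undamped iteration for the split common fixed point problem to converge in norm. If the affine hull of the solution set (without closure) has finite codimension, then Moudafi's algorithm, with the usual parameters, converges strongly from every starting point, for all demicontractive mappings that are continuous or satisfy the demiclosedness principle. Every other nonempty closed convex set is the solution set of a system of linear inequalities on which the CQ algorithm converges strongly to a solution from *no* starting point outside that set. This holds for all nonnegative step sizes and all bounded nonnegative inertial parameters, with zero initial velocity. We deduce corresponding dichotomies for alternating projections, gradient flows, Nesterov's method and the proximal point algorithm with unit parameter.

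2020 *Mathematics Subject Classification.* 47H09, 47J25, 47J26, 90C25.

*Key words and phrases.* Demicontractive mappings, split common fixed point problems, strong convergence, Fejér monotonicity, Hilbert spaces.

## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. We write $P_C$ for the projection onto a nonempty closed convex set $C$, $d(\cdot,C)$ for the distance to it, and $t^\pm=\max\{\pm t,0\}$. Given such sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split feasibility problem* (SFP) of Censor and Elfving [9] asks for a point of

$$\Omega=C\cap A^{-1}(Q).\tag{1.1}$$

Byrne's CQ algorithm [8] is the gradient projection method on $C$ for

$$f(x)=\tfrac12 d(Ax,Q)^2,\qquad \nabla f=A^*(I-P_Q)A.\tag{1.2}$$

**Definition 1.1.** A mapping $T:H\to H$ with fixed point set $F(T)\ne\emptyset$ is

(a) *$\kappa$-demicontractive*, where $\kappa<1$, if $2\langle x-Tx,x-p\rangle\ge(1-\kappa)\|x-Tx\|^2$ for all $x\in H$ and $p\in F(T)$;

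(b) *fixed point closed* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Property (a) makes $F(T)$ closed and convex. Property (b) holds if $T$ is continuous or if $I-T$ is demiclosed at zero.

The *split common fixed point problem* (SCFPP) of Censor and Segal [10] is (1.1) with $C=F(S)$ and $Q=F(T)$. Consider the iteration

$$\begin{cases}y_n=x_n+\gamma A^*(T-I)Ax_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n.\end{cases}\tag{1.3}$$

For $\alpha_n=0$ this is the weakly convergent algorithm of Moudafi [18, 19]. Shehu [22] noted that demicompactness of $S$ makes it converge strongly. To avoid compactness he used damping parameters with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and proved strong convergence to the solution of minimum norm.

The need for such modifications rests on counterexamples. Strong convergence can fail for averaged nonexpansive mappings (Genel and Lindenstrauss [12]), gradient flows (Baillon [1]), the proximal point algorithm (Güler [13]) and alternating projections (Hundal [14]; see also [3]). Recent examples concern Cesàro means of alternating projections [4] and FISTA with arbitrary nonnegative inertial parameters [11]. As far as we know, failure is proved in these works for specially chosen starting points. In the other direction, results of Raik [21] and Moreau [17] give strong convergence when the solution set has an interior point.

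Two questions remain. For exactly which solution sets is damping unnecessary? When it is necessary, can a good choice of starting point and parameters replace it? The answers depend on the following algebraic notion.

**Definition 1.2.** The *codimension* of a nonempty closed convex set $\Omega\subset H$ is the dimension of the vector space $H/\operatorname{span}(\Omega-\Omega)$. No closure is taken.

**Example 1.3.** In $L^2[0,1]$, the nonnegative functions have codimension $0$ and the probability densities have codimension $1$. Both sets have empty interior relative to their affine hulls. Singletons have infinite codimension. So does $\{x:0\le x\le1\}$, although its span is dense.

We prove that finite codimension makes damping unnecessary (Theorem 3.2). Our main result, Theorem 3.3, is a strong converse. For each $\Omega$ of infinite codimension in a separable space $H_1$, we construct one SFP with $C=H_1$ and solution set $\Omega$ for which no sequence

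$$x_{n+1}=x_n-\gamma_n\nabla f(x_n)+\sum_{1\le i<n}\theta_{n,i}(x_n-x_i),\qquad \gamma_n,\theta_{n,i}\ge0,\tag{1.4}$$

with $x_1\notin\Omega$ converges strongly to a solution. The parameters may be arbitrarily large and may be chosen with full knowledge of the problem. Thus (1.4) includes line searches, self-adaptive steps and the heavy ball method. It also includes Nesterov's method, if the extrapolated points are listed as iterates. The obstruction is a convex function, one for each bounded set, which vanishes there only at solutions and never decreases along the iteration.

## 2. Preliminaries

**Definition 2.1.** A sequence $\{x_n\}$ is *Fejér monotone* with respect to $\Omega$ if $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$. Two continuous affine functions $\varphi,\tilde\varphi$ are *$\omega$-close* if $\|\nabla\varphi-\nabla\tilde\varphi\|\le\omega$ and $|\varphi(0)-\tilde\varphi(0)|\le\omega$.

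The first lemma is classical, and its proof goes back to Orlicz [20].

**Lemma 2.2.** *Let $M$ be a closed subspace of $H$. If $\sum_n|\langle z_{n+1}-z_n,y\rangle|<\infty$ for every $y\in M$, then $\{P_Mz_n\}$ converges strongly.*

*Proof.* By uniform boundedness, all finite sums $\sum s_nP_M(z_{n+1}-z_n)$ with $s_n\in\{-1,0,1\}$ have norm at most some $c$. Given $n_1<n_2<\cdots$, average their squared norms over signs that are constant on each block $[n_j,n_{j+1})$. This gives $\sum_j\|P_M(z_{n_{j+1}}-z_{n_j})\|^2\le c^2$. Hence $\{P_Mz_n\}$ is Cauchy. □

**Lemma 2.3.** *Let $\Omega\subset H$ be closed and convex, with $0\in\Omega$, and let $M=\operatorname{span}(\Omega-\Omega)$.*

(i) *If $\Omega$ has finite codimension, then $M$ is closed.*

(ii) *Otherwise, for every finite-dimensional subspace $V$ and every $\omega>0$, there is a unit vector $e\perp V$ with*

$$|\langle e,p\rangle|\le\omega\max\{1,\|p\|\},\qquad p\in\Omega.\tag{2.1}$$

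*Moreover, there are affine functions $U,W$, nonpositive on $\Omega$, that are $\omega$-close to $\langle e,\cdot\rangle$ and $-\langle e,\cdot\rangle$, respectively. They are linear if $\Omega$ is a cone.*

*Proof.* Let $B$ be the closed unit ball and $D=(\Omega\cap B)-(\Omega\cap B)$. The set $D$ is weakly compact, convex and symmetric, and $M=\bigcup_n nD$.

(i) Let $Y$ be a finite-dimensional algebraic complement of $M$. The set $D+(Y\cap B)$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains $\rho B$ for some $\rho>0$. Since $M\cap Y=\{0\}$, we get $M\cap\rho B\subset D\subset M$. As $D$ is closed, so is $M$.

(ii) Suppose that $\sup_{z\in D}\langle e,z\rangle>\omega$ for all unit vectors $e\perp V$. By separation, the closed convex set $P_{V^\perp}D$ contains $\omega B\cap V^\perp$. Then $H=M+V$, a contradiction. So some unit vector $e\perp V$ satisfies (2.1) on $\Omega\cap B$, and hence on $\Omega$ by convexity.

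Put $z=P_\Omega(e/\omega)$ and $U(x)=\langle e-\omega z,x-z\rangle$. Then $U\le0$ on $\Omega$. From $U(0)\le0$ we get

$$\omega\|z\|^2\le\langle e,z\rangle\le\omega\max\{1,\|z\|\}.$$

Thus $\|z\|\le1$ and $-\omega\le U(0)\le0$. If $\Omega$ is a cone, then $U(0)=0$. The same argument for $-e$ gives $W$. □

**Lemma 2.4.** *Let $\|x\|\le k$, where $k\ge1$, and let $\varphi,\tilde\varphi$ be continuous affine functions that are nonpositive at $0$. Then:*

(i) $\|\varphi(x)^+\nabla\varphi\|\le k\|\nabla\varphi\|^2$.

(ii) *If they are $\omega$-close, $\omega\le1$ and $\|\nabla\tilde\varphi\|\le2$, then $\|\varphi(x)^+\nabla\varphi-\tilde\varphi(x)^+\nabla\tilde\varphi\|\le8k\omega$.*

*Proof.* Part (i) follows from $\varphi(x)\le k\|\nabla\varphi\|$. The norm in (ii) is at most $3|\varphi(x)-\tilde\varphi(x)|+\omega\tilde\varphi(x)^+\le6k\omega+2k\omega$. □

**Lemma 2.5.** *Let $N_k=2^{k+3}$. There are numbers $r_k\in[1,2]$ $(k\ge0)$ and vectors $v_{k,j}\in[0,\infty)^2$ $(k\ge1,\ 0\le j\le N_k)$ of norm at most $2$, with $v_{k,0}=(r_{k-1},0)$ and $v_{k,N_k}=(0,r_k)$, such that the following holds. The vectors*

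$$a_{k,j}=(1+N_k^{-2})v_{k,j}-v_{k,j+1},\qquad 0\le j<N_k,$$

*have norm at most $1/2$ and negative second coordinate, and*

$$\langle a_{k,i},v_{k,j}\rangle\le0\quad(i\le j),\qquad \langle a_{k,j},v_{k,j}\rangle\le-N_k^{-2}.\tag{2.2}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and let $r_0=1$. Write $N=N_k$ and $\delta=\pi/(2N)$, and put

$$\zeta=(1+2N^{-2})(1+\mathrm i\tan\delta),\qquad v_{k,j}=r_{k-1}\zeta^j,\qquad r_k=r_{k-1}|\zeta|^N.$$

Since $\tan\delta\le2/N$, we have $1\le|\zeta|^N\le\exp(4/N)$. Hence $1\le r_k\le\exp(1/2)<2$. Next,

$$-a_{k,j}=v_{k,j}\big(N^{-2}+\mathrm i(1+2N^{-2})\tan\delta\big).$$

This gives the norm bound and the second inequality in (2.2). It also shows that $-a_{k,i}$ has argument in $(i\delta,i\delta+\pi/2)$. Since $v_{k,j}$ has argument $j\delta\le\pi/2$, the other assertions follow. □

## 3. Main results

We first show that finite codimension supplies the compactness that is usually assumed.

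**Proposition 3.1.** *Let $\Omega\subset H$ be nonempty, closed, convex and of finite codimension. Let $z_n\in H$, $\tau_n\ge0$ and $E_n(p)=\|z_n-p\|^2+\tau_n$. If*

$$\sum_n\big(E_{n+1}(p)-E_n(p)\big)^+<\infty\quad\text{for every }p\in\Omega,$$

*then $\{z_n\}$ is relatively norm compact. In particular, this holds if $\{z_n\}$ is Fejér monotone with respect to $\Omega$.*

*Proof.* Each sequence $\{E_n(p)\}$ is nonnegative, so it has bounded variation. In particular $\{z_n\}$ is bounded. For $p,p'\in\Omega$,

$$E_n(p')-E_n(p)=2\langle z_n,p-p'\rangle+\|p'\|^2-\|p\|^2.$$

Thus $\{\langle z_n,y\rangle\}$ has bounded variation for every $y\in M=\operatorname{span}(\Omega-\Omega)$. By Lemmas 2.3(i) and 2.2, $\{P_Mz_n\}$ converges. The remaining components are bounded and lie in the finite-dimensional space $M^\perp$. □

**Theorem 3.2.** *Let $A:H_1\to H_2$ be bounded and linear. Let $S:H_1\to H_1$ and $T:H_2\to H_2$ be fixed point closed and demicontractive, with constants $\kappa_1$ and $\kappa_2$. Suppose that $\Omega=F(S)\cap A^{-1}(F(T))$ is nonempty and of finite codimension, and that*

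(a) $\gamma>0$ *and* $\gamma\|A\|^2<1-\kappa_2$;

(b) $0<\inf\beta_n\le\sup\beta_n<1-\kappa_1$;

(c) $\alpha_n\ge0$ *and* $\sum\alpha_n<\infty$ *(for instance, $\alpha_n=0$).*

*Then, for every $x_1\in H_1$, the sequence (1.3) converges strongly to a point of $\Omega$.*

*Proof.* Let $p\in\Omega$ and $w_n=(1-\beta_n)y_n+\beta_nSy_n$. Expanding the squares gives the estimates used in [18, 22]:

$$\begin{aligned}\|y_n-p\|^2&\le\|x_n-p\|^2-\gamma(1-\kappa_2-\gamma\|A\|^2)\|(I-T)Ax_n\|^2,\\ \|w_n-p\|^2&\le\|y_n-p\|^2-\beta_n(1-\kappa_1-\beta_n)\|y_n-Sy_n\|^2.\end{aligned}$$

Since $x_{n+1}=w_n-\alpha_ny_n$, we have $\|x_{n+1}-p\|\le(1+\alpha_n)\|x_n-p\|+\alpha_n\|p\|$. So all three sequences are bounded. Consequently, for some $c,c_p>0$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\big(\|(I-T)Ax_n\|^2+\|y_n-Sy_n\|^2\big)+c_p\alpha_n.$$

Thus $\|x_n-p\|$ converges, both residuals tend to zero, and $y_n-x_n\to0$. By Proposition 3.1, a subsequence of $\{x_n\}$ converges strongly to some $z$. Fixed point closedness gives $z\in\Omega$. Taking $p=z$, we conclude that $x_n\to z$. □

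**Theorem 3.3.** *Let $H_1$ be separable, and let $\Omega\subset H_1$ be nonempty, closed, convex and of infinite codimension. There are a linear operator $A:H_1\to\ell^2$ with $\|A\|\le1$ and a set*

$$Q=\{y\in\ell^2:y_i\le b_i\text{ for all }i\}$$

*such that $A^{-1}(Q)=\Omega$ and the function $f$ in (1.2) has the following properties.*

(i) *For each bounded set $Z\subset H_1$ there is a convex $1$-Lipschitz function $\Psi:H_1\to[0,\infty)$, with $\Psi\le d(\cdot,\Omega)$ on $Z$, such that every $x\in Z\setminus\Omega$ satisfies*

$$\Psi(x)>0\quad\text{and}\quad\langle g,\nabla f(x)\rangle<0\ \text{ for some }g\in\partial\Psi(x).$$

(ii) *Every bounded sequence (1.4) with $x_1\notin\Omega$ satisfies $\inf_nd(x_n,\Omega)>0$. Hence no sequence (1.4) with $x_1\notin\Omega$ converges strongly to a point of $\Omega$.*

(iii) *If $x_1\notin\Omega$, $0<\gamma\le2$ and $x_{n+1}=x_n-\gamma\nabla f(x_n)$, then the Cesàro means of $\{x_n\}$ do not converge strongly.*

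*If $\Omega$ is a cone with vertex $0$, all $b_i$ can be taken to be $0$.*

*Proof.* By translation we may assume that $0\in\Omega$. The proof has six steps.

**Step 1: constants.** Let $m_1=1$ and $\mu_0=1/32$. For $k\ge1$ define

$$\lambda_k=1-2^{-k},\qquad m_{k+1}=2m_k+N_k+2,\qquad \varepsilon_k=\frac{\mu_{k-1}}{m_k},\qquad \sigma_k=\frac{\varepsilon_k}{5m_k},$$

$$\eta_k=\mu_{k-1}\exp\Big(-\frac1{2\sigma_k}\Big),\qquad q_k=\frac{\eta_k}{8kN_k^4},\qquad \mu_k=q_k^{N_k+2},\qquad \nu_k=kq_k^{N_k+1}.$$

Then $\mu_k<q_k\le\mu_{k-1}/100$ and $k\mu_k=q_k\nu_k$. The sequences $\eta_k$, $\nu_k$ and $k\mu_k$ decrease strictly to zero, and $\lambda_k+7\mu_{k-1}\le\lambda_{k+1}$.

**Step 2: the inequalities.** The complement of $\Omega$ is a union of open half-spaces, and by separability countably many suffice. Thus $\Omega=\bigcap_{k\ge1}\{c_k\le0\}$ for affine functions $c_k$ with $\|\nabla c_k\|=1$. We take them linear if $\Omega$ is a cone.

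Let $V_{-1}=\{0\}$. For $k=0,1,\dots$, apply Lemma 2.3(ii) with $V=V_{k-1}$ and $\omega=\mu_{k+1}$ to obtain $e_k,U_k,W_k$. Put

$$u_k=\langle e_k,\cdot\rangle,\qquad V_k=V_{k-1}+\operatorname{span}\{e_k,\nabla U_k,\nabla W_k,\nabla c_{k+1}\}.$$

The $e_k$ are orthonormal. Regard $v_{k,j}$ and $a_{k,j}$ as vectors of $H_1$ by using the basis $(e_{k-1},e_k)$. Write $a_{k,j}=\xi e_{k-1}-\xi'e_k$, where $\xi'>0$, and set

$$L_{k,j}=\xi^+U_{k-1}+\xi^-W_{k-1}+\xi'W_k.$$

Since $|\xi|+\xi'\le1$, this function is $\mu_k$-close to $\langle a_{k,j},\cdot\rangle$.

Let $\mathcal F_0$ consist of the zero function. Form the family $\mathcal F_k$, counting repetitions, by adding to $\mathcal F_{k-1}$ the following functions of *level $k$*:

(a) $\sqrt{\lambda_k}\,W_k$;

(b) $\sqrt{\varepsilon_k}\,(\varphi+W_k)$, for each $\varphi\in\mathcal F_{k-1}$;

(c) $q_k^{(j+1)/2}L_{k,j}$, for $0\le j<N_k$;

(d) $\sqrt{\mu_k}\,c_k$.

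Informally, (a) removes a negative value of $u_k$ at least as fast as the earlier inequalities can be corrected. Then (b) converts any remaining violation into a positive value of $u_k$. The functions (c) pass a positive value from each coordinate to the next with little loss, and (d) fixes the solution set.

The family $\mathcal F_{k-1}$ has $m_k$ members. All members of $\mathcal F_k$ are nonpositive on $\Omega$, and their gradients lie in $V_{k-1}+[0,\infty)\nabla W_k\subset V_k$. Therefore

$$\langle\nabla\varphi,e_{k-1}\rangle\le0,\qquad\langle\nabla\varphi,e_k\rangle=0\qquad(\varphi\in\mathcal F_{k-1}).\tag{3.1}$$

We claim that

$$\sum_{\varphi\in\mathcal F_{k-1}}\langle\nabla\varphi,h\rangle^2\le\lambda_k\|h\|^2\qquad(h\in H_1).\tag{3.2}$$

This is clear for $k=1$. Assume it for $k$. Then $\|\nabla\varphi\|\le1$ on $\mathcal F_{k-1}$, so the functions (b)–(d) of level $k$ satisfy

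$$\sum\|\nabla\varphi\|^2\le5m_k\varepsilon_k+2q_k+\mu_k\le6\mu_{k-1}.\tag{3.3}$$

By (3.1), the right side of (3.2) may be replaced by $\lambda_k(\|h\|^2-u_k(h)^2)$. The function (a) contributes at most $\lambda_ku_k(h)^2+3\mu_{k+1}\|h\|^2$. Hence the sum over $\mathcal F_k$ is at most $(\lambda_k+7\mu_{k-1})\|h\|^2$, which proves the claim.

Index the coordinates of $\ell^2$ by $\mathcal F=\bigcup_k\mathcal F_k$. Put $(Ax)_\varphi=\langle\nabla\varphi,x\rangle$ and $b_\varphi=-\varphi(0)$. Then $\|A\|\le1$ by (3.2), $A^{-1}(Q)=\Omega$ by (d), and

$$\nabla f(x)=\sum_{\varphi\in\mathcal F}\varphi(x)^+\nabla\varphi.\tag{3.4}$$

If $\Omega$ is a cone, every $\varphi$ is linear, so $b_\varphi=0$.

**Step 3: the gradient along $V_k$.** Define

$$d_k(x)=\Big(\sum_{\varphi\in\mathcal F_{k-1}}(\varphi(x)^+)^2\Big)^{1/2},\qquad G_k(x)=\sum_{\varphi\in\mathcal F_{k-1}}\varphi(x)^+\nabla\varphi.$$

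The function $d_k$ is convex and vanishes on $\Omega$. Its gradient is $G_k/d_k$ wherever $d_k>0$. By (3.2), it is $1$-Lipschitz and $\|G_k\|^2\le\lambda_kd_k^2$. Put

$$\begin{aligned}F_k(x)&=-G_k(x)+\lambda_ku_k(x)^-e_k+\varepsilon_k\sum_{\varphi\in\mathcal F_{k-1}}\big(\varphi(x)-u_k(x)\big)^+(e_k-\nabla\varphi),\\ R_k(x)&=-\sum_{0\le j<N_k}q_k^{j+1}\langle a_{k,j},x\rangle^+a_{k,j}.\end{aligned}$$

We claim that, for $\|x\|\le k$ and $h\in V_k$,

$$\langle-\nabla f(x),h\rangle\ge\langle F_k(x)+R_k(x),h\rangle-20k\mu_k\|h\|.\tag{3.5}$$

To see this, modify the sum (3.4) in three ways, estimating each change in norm by Lemma 2.4.

- In (a)–(c) of level $k$, replace $W_k$ by $-u_k$ and $L_{k,j}$ by $\langle a_{k,j},\cdot\rangle$. The squared scalar factors sum to at most $1$, so the change is at most $8k\mu_k$.
- In (a) of each level $l>k$, replace $W_l$ by $-u_l$. The change is at most $8k\sum_{l>k}\mu_{l+1}\le k\mu_k$. The resulting terms are orthogonal to $V_k$.
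- Delete (d) of level $k$ and (b)–(d) of all higher levels. By (3.3), the change is at most $k\mu_k+6k\sum_{l>k}\mu_{l-1}\le8k\mu_k$.

What remains is $-F_k(x)-R_k(x)$ plus a vector orthogonal to $V_k$. This proves (3.5).

**Step 4: the function $\Psi$.** Choose an integer $K\ge1$ such that $\|x\|\le K$ on $Z$. Let $\psi_k$ be the pointwise maximum of the convex $3$-Lipschitz functions

$$\langle v_{k,j},\cdot\rangle-\eta_k,\qquad 0\le j\le N_k,\tag{3.6}$$

$$r_k\exp(-s/\sigma_k)(u_k+sd_k)-\eta_k,\qquad0\le s\le\tfrac12.\tag{3.7}$$

Since $s\exp(-s/\sigma_k)\le\sigma_k$, we have

$$\psi_k\le2u_{k-1}^++2u_k^++2\sigma_kd_k-\eta_k.\tag{3.8}$$

For fixed $x$ the right side tends to zero. Hence

$$\Psi=\tfrac13\max\Big\{0,\ \sup_{k\ge K}\psi_k\Big\}$$

is finite, convex and $1$-Lipschitz, and the supremum is attained wherever $\Psi>0$.

If $p\in\Omega$ and $\|p\|\le K\le k$, then (2.1) and (3.8) give $\psi_k(p)\le4k\mu_k-\eta_k<0$. So $\Psi(p)=0$. Since $\|P_\Omega x\|\le\|x\|$, it follows that $\Psi\le d(\cdot,\Omega)$ on $Z$.

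If $x\notin\Omega$, then $d_k(x)$ is nondecreasing in $k$ and, by (d), eventually positive. Also $u_k(x)\to0$. Taking $s=1/2$ in (3.7), we get for large $k$

$$\psi_k(x)\ge\exp\Big(-\frac1{2\sigma_k}\Big)\Big[r_k\big(u_k(x)+\tfrac12d_k(x)\big)-\mu_{k-1}\Big]>0.$$

Thus $\Psi(x)>0$.

**Step 5: proof of (i).** Let $x\in Z\setminus\Omega$. Choose $k\ge K$ and a function (3.6) or (3.7) whose value at $x$ is $3\Psi(x)$. We show that it has a gradient $h\in V_k$ at $x$ and that

$$\langle-\nabla f(x),h\rangle\ge\nu_k.\tag{3.9}$$

Then $g=h/3\in\partial\Psi(x)$ is as required.

The choices $j=N_k$ and $s=0$ cannot occur. Both give $r_ku_k-\eta_k$, which is strictly smaller than $\langle v_{k+1,0},\cdot\rangle-\eta_{k+1}$. Two cases remain.

*Case 1: the function is (3.6) with $j<N_k$.* Here $h=v_{k,j}$. Positivity and maximality give $\langle v_{k,j},x\rangle>\eta_k$ and $\langle v_{k,j},x\rangle\ge\langle v_{k,j+1},x\rangle$. Hence

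$$\langle a_{k,j},x\rangle\ge\eta_kN_k^{-2}.$$

The vector $F_k(x)$ is a nonnegative combination of $e_k$ and the vectors $-\nabla\varphi$ with $\varphi\in\mathcal F_{k-1}$. The vector $h$ is a nonnegative combination of $e_{k-1}$ and $e_k$. So $\langle F_k(x),h\rangle\ge0$ by (3.1). By Lemma 2.5,

$$\langle R_k(x),h\rangle\ge q_k^{j+1}\eta_kN_k^{-4}-\frac k2\sum_{i>j}q_k^{i+1}\ge7kq_k^{j+2}\ge7\nu_k.$$

The error term in (3.5) is at most $40q_k\nu_k\le\nu_k$, and (3.9) follows.

*Case 2: the function is (3.7) with $s>0$.* Write $u,d,G$ for $u_k(x),d_k(x),G_k(x)$, and omit the index $k$ from $\lambda,\varepsilon,\sigma,m$. The value of (3.7) is positive. By maximality, its derivative with respect to $s$ is nonnegative. Thus

$$0<u+sd\le\sigma d.\tag{3.10}$$

In particular $d>0$. So the gradient is

$$h=r_k\exp(-s/\sigma)(e_k+sG/d)\in V_k,$$

and $\|h\|\le3$. By (3.1),

$$\langle F_k(x),e_k+sG/d\rangle=-\frac{s\|G\|^2}d+\lambda u^-+\varepsilon\sum_{\varphi\in\mathcal F_{k-1}}(\varphi(x)-u)^+\Big(1-\frac{s\langle\nabla\varphi,G\rangle}d\Big).$$

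By (3.10), the first two terms sum to at least $-\lambda sd+\lambda(s-\sigma)d\ge-\sigma d$. The last factor in each summand is at least $1/2$. Some $\varphi$ satisfies $\varphi(x)\ge d/m$, and $u\le\sigma d$. So the third term is at least

$$\frac\varepsilon2\Big(\frac1m-\sigma\Big)d\ge2\sigma d.$$

Using (3.10) once more,

$$\langle F_k(x),h\rangle\ge r_k\exp(-s/\sigma)\,\sigma d\ge r_k\exp(-s/\sigma)(u+sd)>\eta_k.$$

Finally, $\|R_k(x)\|\le kq_k$. So (3.5) gives

$$\langle-\nabla f(x),h\rangle\ge\eta_k-3kq_k-60k\mu_k\ge(8N_k^4-63)kq_k\ge\nu_k.$$

This proves (3.9), and with it (i).

**Step 6: proofs of (ii) and (iii).** For (ii), apply (i) with $Z=\{x_n:n\ge1\}$. Suppose that $0<\Psi(x_1)\le\dots\le\Psi(x_n)$. Then $x_n\notin\Omega$. The subgradient $g$ given by (i) at $x_n$ satisfies

$$\langle g,x_n-x_i\rangle\ge\Psi(x_n)-\Psi(x_i)\ge0\qquad(i<n).$$

By (1.4), therefore,

$$\Psi(x_{n+1})\ge\Psi(x_n)+\langle g,x_{n+1}-x_n\rangle\ge\Psi(x_n).$$

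By induction, $d(x_n,\Omega)\ge\Psi(x_n)\ge\Psi(x_1)>0$ for all $n$.

In (iii), the mapping $I-\gamma\nabla f$ is nonexpansive and fixes $0$. So $\{x_n\}$ is bounded, and we take $K$ and $\Psi$ as above. Let $k\ge K$ be large.

Whenever the supremum defining $\Psi(x_n)$ is attained at an index at most $k$, (3.9) gives $\Psi(x_{n+1})\ge\Psi(x_n)+\gamma\nu_k/3$. The sequence $\Psi(x_n)$ is nondecreasing and at most $K$. Hence, for some $n_k\le1+3K/(\gamma\nu_k)$, the supremum at $x_{n_k}$ is attained at an index greater than $k$. By (3.8), there is $i\ge k$ with

$$u_i(x_{n_k})\ge\rho:=\Psi(x_1)/2.$$

Since $\langle F_i+R_i,e_i\rangle\ge0$, (3.5) shows that one step decreases $u_i$ by at most $20\gamma i\mu_i\le20\gamma q_k\nu_k$. So $u_i\ge\rho/2$ during the next $M_k=\lfloor\rho/(40\gamma q_k\nu_k)\rfloor$ steps.

As $n_k/M_k\to0$, the mean of the first $n_k+M_k$ iterates satisfies $u_i\ge\rho/4$ for large $k$. But $u_i\to0$ uniformly on compact sets. The means are therefore not relatively compact. □

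Combining the two theorems, we find that strong convergence can be guaranteed from every starting point as soon as it can be guaranteed from one nontrivial starting point.

**Corollary 3.4.** *Let $H_1$ be separable and let $\Omega\ne H_1$ be a nonempty closed convex subset. The following are equivalent.*

(a) *$\Omega$ has finite codimension.*

(b) *For every SCFPP with solution set $\Omega$, with mappings and parameters as in Theorem 3.2, the sequence (1.3) converges strongly to a solution from every starting point.*

(c) *For every SFP with $C=H_1$ and solution set $\Omega$, at least one sequence (1.4) with $x_1\notin\Omega$ converges strongly to a solution.*

*Proof.* Theorem 3.2 gives (a)⇒(b). Taking $S=I$, $T=P_Q$ and $\alpha_n=0$ gives (b)⇒(c). Theorem 3.3 gives (c)⇒(a). □

The next result exhibits a problem on which, up to a constant factor, all progress of (1.3) is due to damping.

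**Corollary 3.5.** *Let $H_1=\ell^2$, and take $A$ and the cone $Q$ from Theorem 3.3 for $\Omega=\{0\}$. Let $S=I$, $T=P_Q$, $0<\gamma\le2$ and $\alpha_n\in[0,1)$. For every $x_1\ne0$ there is $c>0$, independent of the parameters, such that (1.3) satisfies*

$$c\prod_{i<n}(1-\alpha_i)\le\|x_n\|\le\|x_1\|\prod_{i<n}(1-\alpha_i).$$

*In particular, $x_n\to0$ if and only if $\sum\alpha_n=\infty$.*

*Proof.* Since $\nabla f$ is positively homogeneous, $z_n=x_n/\prod_{i<n}(1-\alpha_i)$ satisfies $z_{n+1}=z_n-\gamma\nabla f(z_n)$. It stays in the ball $Z$ of radius $\|x_1\|$. By Step 6, we may take $c=\Psi(x_1)$. □

## 4. Applications

In this section $\Omega$ is a nonempty closed convex subset of $H$. Part (ii) of each theorem assumes that $H$ is separable.

### 4.1. Convex Feasibility Problem

**Theorem 4.1.** (i) *If $\Omega=C_1\cap C_2$ has finite codimension, where $C_1,C_2$ are closed and convex, then $(P_{C_1}P_{C_2})^nx$ converges strongly for every $x\in H$.*

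(ii) *Suppose that $\Omega$ has infinite codimension, and let $X=H\times\{0\}$. There is a closed convex set $E\subset H\times\mathbb R$ with $E\cap X=\Omega\times\{0\}$ such that, for every $z\in X\setminus E$, neither $(P_XP_E)^nz$ nor its Cesàro means converge strongly. If $\Omega$ is a cone, so is $E$.*

*Proof.* (i) The sequence is Fejér monotone and converges weakly [6]. Apply Proposition 3.1.

(ii) Take $A,Q,f$ from Theorem 3.3. The map $Jx=(Ax,(I-A^*A)^{1/2}x)$ is a linear isometry of $H$ into $\ell^2\times H$. Put

$$E=\{(y,t):Jy+w\in Q\times H\text{ for some }w\perp J(H)\text{ with }\|w\|\le t\}.$$

This set is convex, and it is a cone if $Q$ is. It is closed by weak compactness of balls. By Pythagoras' theorem,

$$d((x,0),E)^2=d(Jx,Q\times H)^2=2f(x).\tag{4.1}$$

Hence $E\cap X=\Omega\times\{0\}$. Differentiating (4.1) gives $P_XP_E(x,0)=(x-\nabla f(x),0)$. Apply Theorem 3.3(iii). □

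### 4.2. Convex Minimization Problem

Let $f:H\to\mathbb R$ be convex, with $1$-Lipschitz gradient and $\operatorname{argmin}f=\Omega$. Consider the gradient flow $\dot x=-\nabla f(x)$ and Nesterov's method

$$y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\nabla f(y_n),$$

where $x_0=x_1$, $t_1=1$ and $t_{n+1}=\big(1+\sqrt{1+4t_n^2}\big)/2$. Both converge weakly to a point of $\Omega$. For the flow this is due to Bruck [7]. For Nesterov's method see [5, Theorem 1], and also [15].

**Theorem 4.2.** (i) *If $\Omega$ has finite codimension, both methods converge strongly for every such $f$ and every starting point.*

(ii) *If $\Omega$ has infinite codimension, there is such an $f$ for which neither method converges strongly from any starting point outside $\Omega$.*

*Proof.* (i) The flow is Fejér monotone along every increasing sequence of times, so Proposition 3.1 applies. For Nesterov's method, put $z_n=x_{n-1}+t_n(x_n-x_{n-1})$. By [5, Proposition 1], the sequence

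$$\|z_n-p\|^2+2t_n^2(f(x_n)-\min f)$$

is nonincreasing for each $p\in\Omega$. So $\{z_n\}$ is relatively compact by Proposition 3.1. Since $x_n=(1-1/t_n)x_{n-1}+z_n/t_n$, all $x_n$ lie in the closed convex hull of $\{z_n\}$, which is compact. In both cases weak convergence is therefore strong.

(ii) Take $f$ from Theorem 3.3. The bounded sequence $x_1,y_1,x_2,y_2,\dots$ has the form (1.4), so it stays at a positive distance from $\Omega$.

For the flow, apply Theorem 3.3(i) to its bounded trajectory. The Lipschitz function $t\mapsto\Psi(x(t))$ has nonnegative lower right derivative everywhere. Hence $d(x(t),\Omega)\ge\Psi(x(0))>0$. □

### 4.3. Split Common Zeros Problem

Let $B_1$ and $B_2$ be maximal monotone operators on $H$ and $H_2$, and let $A:H\to H_2$ be bounded and linear. We seek $x$ with $0\in B_1x$ and $0\in B_2Ax$. Consider (1.3) with $S=(I+B_1)^{-1}$, $T=(I+B_2)^{-1}$ and $\alpha_n=0$.

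**Theorem 4.3.** (i) *Suppose that the solution set $\Omega$ has finite codimension, $\gamma>0$, $\gamma\|A\|^2<2$ and $0<\inf\beta_n\le\sup\beta_n<2$. Then the iterates converge strongly to a solution.*

(ii) *If $\Omega$ has infinite codimension, there is a proper lower semicontinuous convex function $\Phi$ with $\operatorname{argmin}\Phi=\Omega$ for which the following holds. With $B_1=\partial\Phi$ and $B_2=0$, no choice of $x_1\notin\Omega$ and $\beta_n\ge0$ gives strong convergence to a solution. This includes the proximal point algorithm $x_{n+1}=(I+\partial\Phi)^{-1}x_n$.*

*Proof.* (i) The resolvents are continuous and $(-1)$-demicontractive. Apply Theorem 3.2.

(ii) The set $E$ in Theorem 4.1 is the epigraph of a nonnegative, proper, lower semicontinuous convex function. Let $\Phi$ be half the square of that function. By (4.1), $f$ is the Moreau envelope of $\Phi$. Thus $(I+\partial\Phi)^{-1}=I-\nabla f$ by [2, Proposition 12.30]. The iteration becomes $x_{n+1}=x_n-\beta_n\nabla f(x_n)$, and Theorem 3.3(ii) applies. □

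**Remark 4.4.** Unbiased noise does not remove the obstruction for uniformly bounded iterates. Let $f$ be as in Theorem 3.3. Suppose that a random sequence stays in a fixed bounded set, starts at a deterministic $x_1\notin\Omega$, and satisfies

$$\mathbb E[x_{n+1}\mid x_1,\dots,x_n]=x_n-\gamma_n\nabla f(x_n),\qquad\gamma_n\ge0.$$

By Theorem 3.3(i) and Jensen's inequality, $\Psi(x_n)$ is a submartingale. Hence $\mathbb E\,d(x_n,\Omega)\ge\Psi(x_1)>0$.

**Remark 4.5.** We close by comparing these results with earlier work.

(1) Theorem 3.2 needs neither demicompactness nor the condition $\sum\alpha_n=\infty$ of [22], but its limit need not have minimum norm. It replaces the interior point condition of [17, 21] by one that is also necessary in separable spaces, in the sense of Corollary 3.4.

(2) The slow rotation through successive coordinate planes, used in Lemma 2.5 and in the functions (c), is the idea behind [1, 12, 14]. Our additions are the functions (a) and (b), which draw every starting point into that rotation, the convex function $\Psi$, and the treatment of an arbitrary set of infinite codimension.

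(3) Rotation alone does not give failure from every starting point. Suppose that $\Omega=\{0\}\ne H_1$, $Q$ is a cone and $A$ is compact. Then $f$ attains its maximum over the unit ball at some $x$, and $\nabla f(x)=\lambda x$ with $\lambda>0$. Small constant steps starting from $x$ converge linearly.

(4) Kopecká and Paszkiewicz [16] found three linear projections whose products diverge from every nonzero point, in an order chosen for that point. In Theorem 3.3 the failure occurs for every starting point outside $\Omega$ and for every choice of the parameters in (1.4).

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

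[4] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829 (2026).

[5] R. I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715 (2025).

[6] L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Soviet Math. Dokl. **6** (1965), 688–692.

[7] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[8] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[9] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[10] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal. **16** (2009), 587–600.

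[11] *FISTA converges only weakly*, preprint, arXiv:2612.10287 (2026).

[12] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[13] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[14] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[15] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513 (2025).

[16] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[17] J.-J. Moreau, *Un cas de convergence des itérées d'une contraction d'un espace hilbertien*, C. R. Acad. Sci. Paris Sér. A **286** (1978), 143–144.

[18] A. Moudafi, *The split common fixed-point problem for demicontractive mappings*, Inverse Problems **26** (2010), 055007.

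[19] A. Moudafi, *A note on the split common fixed-point problem for quasi-nonexpansive operators*, Nonlinear Anal. **74** (2011), 4083–4087.

[20] W. Orlicz, *Über unbedingte Konvergenz in Funktionenräumen (I)*, Studia Math. **4** (1933), 33–37.

[21] E. Raik, *A class of iterative methods with Fejér-monotone sequences*, Eesti NSV Tead. Akad. Toimetised Füüs.-Mat. **18** (1969), 22–26.

[22] Y. Shehu, *New convergence theorems for split common fixed point problems in Hilbert spaces*, J. Nonlinear Convex Anal. **16** (2015), 167–181.
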